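\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[centering,top=1.2in,bottom=1.2in,left=1in,right=1in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\widehat{T}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcX}{\mathcal{X}}
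\newcommand{\rate}{\mathscr{E}}

\title{On the Estimation of Gaussian Moment Tensors by U-Statistics:\\ Minimax Rates in Operator Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-4em}

\begin{abstract}
This paper studies estimators of the $p$-th moment tensor of a centered Gaussian vector, for even $p$, that are sums of arbitrary functions of $k\le p/2$ observations. The sample moment estimator has $k=1$, and the plug-in estimator based on Isserlis's formula has $k=p/2$. For each $k$, we determine the minimax expected operator norm error of this class, up to constants depending on $p$, over covariances with norm at most one and effective rank at most $r$, in any dimension $d\ge r\ge 2p$. With $N$ observations, the error tends to zero if and only if $N\gg r^{\lceil p/(2k)\rceil}$. In particular, the linear sample complexity of Isserlis's estimator is unattainable for $k<p/2$. In entrywise maximum norm, by contrast, linear sample complexity is attained with $k=1$.
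\end{abstract}

\section{Introduction}\label{sec:intro}

This paper proves dimension-free lower bounds, with matching upper bounds, for estimating the moment tensor $T=\E X^{\otimes p}$ of a centered Gaussian vector, where $p$ is even. Al-Ghattas, Chen, and Sanz-Alonso \cite{ACS} compared two estimators of $T$. For a covariance with unit norm and effective rank $r$, and $N\ge r$ observations, they bound the operator norm errors of the sample moment estimator and of Isserlis's plug-in estimator by constant multiples of
\begin{equation}\label{eq:tworates}
\sqrt{\frac rN}+\frac{r^{p/2}}{N}\qquad\text{and}\qquad \sqrt{\frac rN},
\end{equation}
respectively. The first estimator averages a function of one observation, while the second averages a function of $p/2$ observations. We ask whether either result can be improved by choosing the function better. Can truncation, reweighting, or any other transformation of individual observations remove the term $r^{p/2}/N$? Can the second rate be reached by combining fewer than $p/2$ observations at a time? Both answers are negative. More generally, we find the minimax rate among sums of arbitrary functions of $k$ observations, for every $1\le k\le p/2$ and $r\ge 2p$. The sample complexity is $r^{\lceil p/(2k)\rceil}$, so the two estimators in \cite{ACS} lie at the ends of a staircase. For intermediate $k$, signed combinations of products of sample moments attain the optimal rate.

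The error of the sample moment estimator is well understood: see \cite{KL} for $p=2$, \cite{ACS0,AV,CS} for higher orders, and \cite{CSF} for the Frobenius norm. The lower bounds in these papers and in \cite{ACS} concern the error of a given estimator, and so do not address the questions above. When no restriction is placed on the estimator, the term $r^{p/2}/N$ can be avoided even for non-Gaussian data \cite{Men,ORT,THZ}; the last of these works also gives evidence of computational hardness for a related non-Gaussian testing problem. To our knowledge, the optimal rate in the classes studied here was not known for any $k<p/2$, even when $p=4$ and $k=1$.

Classifying statistics by the number of observations that enter each summand goes back to Halmos and Hoeffding \cite{Hal,Hoe}. The same restriction appears in high-dimensional testing under the names samplewise degree and coordinate degree \cite{BBHLS,Kun}. Lower bounds for polynomial estimators under squared loss are developed in \cite{SW,SoW}, and, as in \cite{SoW}, we argue by exhibiting a dual certificate. In our problem, variances in fixed directions reveal no obstruction, since the sample moment estimator already has variance $O(1/N)$ in each direction. The certificate must instead be small in nuclear norm. We build it from products of scores, as in Bhattacharyya's bounds \cite{Bha}, and from integration by parts against a prior, as in the van Trees inequality \cite{GL}. The new step is a combinatorial identity that selects which scores to integrate by parts. This identity is dual to the problem of designing the estimator, which is why the bounds match.

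\section{Preliminaries}\label{sec:prelim}

We write $[n]:=\{1,\ldots,n\}$, and use $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius inner product and norm. A tensor $A$ of order $h$ has operator norm
\[
\|A\|:=\sup_{|v_1|=\cdots=|v_h|=1}\langle A,v_1\otimes\cdots\otimes v_h\rangle,
\]
and $\|A\|_{\max}$ denotes the largest absolute value of its entries. If $A$ is symmetric, polarization bounds $\|A\|$ by a constant depending on $h$ times $\sup_{|v|=1}|\langle A,v^{\otimes h}\rangle|$. The nuclear norm $\|\cdot\|_*$ is dual to the operator norm. It satisfies $\|A\otimes A'\|_*\le\|A\|_*\|A'\|_*$ and
\begin{equation}\label{eq:nuclear}
\|A\|_F\le \|A\|_*\le n^{(h-1)/2}\|A\|_F,\qquad A\in(\R^n)^{\otimes h}.
\end{equation}
The last inequality follows by splitting $A$ into its $n^{h-1}$ fibers along one mode.

As in \cite{ACS}, the effective dimensions of a nonzero covariance matrix $\Sigma$ are
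\[
r_2(\Sigma):=\frac{\Tr(\Sigma)}{\|\Sigma\|},\qquad
r_{\max}(\Sigma):=\frac{(\E\|X\|_\infty)^2}{\|\Sigma\|_{\max}},\qquad X\sim\mcN(0,\Sigma).
\]
The symbols $\lesssim_p$, $\gtrsim_p$, and $\asymp_p$ hide positive constants that depend only on $p$.

We rely on two known results. First, by \cite[Theorem 2.1]{ACS0} (see also \cite[Theorem 3.1]{ACS}), i.i.d.\ copies $X_1,\ldots,X_N$ of $X\sim\mcN(0,\Sigma)$ satisfy, for every integer $b\ge1$,
\begin{equation}\label{eq:concentration}
\E\bigg\|\frac1N\sum_{i=1}^N X_i^{\otimes 2b}-\E X^{\otimes 2b}\bigg\|
\lesssim_b\|\Sigma\|^b\bigg(\sqrt{\frac{r_2(\Sigma)}N}+\frac{r_2(\Sigma)^b}{N}\bigg).
\end{equation}
Second, let $f$ be a polynomial of degree at most $D$, with coefficients in a normed space, in independent Rademacher variables or in independent standard Gaussian variables. By Borell's moment comparison \cite{Bor}, \cite[Section 3.2]{dlPG},
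\begin{equation}\label{eq:borell}
(\E\|f\|^q)^{1/q}\lesssim_{D,q}\E\|f\|,\qquad 1\le q<\infty.
\end{equation}
The constant does not depend on the space or on the number of variables.

\section{Main results}\label{sec:main}

Subsection~\ref{ssec:complexity} gives the sample complexity and several rates in closed form. These are deduced from a general formula for the minimax rate, presented in Subsection~\ref{ssec:rate}. Subsection~\ref{ssec:max} treats the entrywise maximum norm.

\subsection{Sample complexity}\label{ssec:complexity}

Throughout, $p=2m$ is even, $X_1,\ldots,X_N$ are i.i.d.\ copies of $X\sim\mcN(0,\Sigma)$ in $\R^d$, and $T:=\E X^{\otimes p}$. We call an estimator \emph{$k$-wise} if it can be written as
\begin{equation}\label{eq:kwise}
\hT=\sum_{i_1,\ldots,i_k=1}^N h_{i_1,\ldots,i_k}(X_{i_1},\ldots,X_{i_k})
\end{equation}
for Borel functions $h_{i_1,\ldots,i_k}$ with values in $(\R^d)^{\otimes p}$. This class contains all U-statistics and V-statistics of degree at most $k$. The functions need not be polynomial, symmetric, or unbiased, and they may depend on $N$, $d$, and the parameter $r$ below. The sample moment estimator $\hT_S:=N^{-1}\sum_iX_i^{\otimes p}$ is $1$-wise. Isserlis's estimator $\hT_I$ \cite{Iss,ACS} is the symmetric tensor determined by
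\[
\langle\hT_I,v^{\otimes p}\rangle=(p-1)!!\,\bigg(\frac1N\sum_{i=1}^N\langle X_i,v\rangle^2\bigg)^m,
\]
and it is $m$-wise. We study the minimax risk
\begin{equation}\label{eq:risk}
\mcR_k:=\inf_{\hT\ k\text{-wise}}\ \sup_{\|\Sigma\|\le1,\ r_2(\Sigma)\le r}\E\|\hT-T\|.
\end{equation}

\begin{theorem}\label{thm:explicit}
Let $p=2m$, $1\le k\le m$, $2p\le r\le d$, and $N\ge1$. Set $j:=\lceil m/k\rceil$.

\smallskip
\noindent (i) Sample complexity:
\[
\min\bigg\{1,\Big(\frac{r^j}{N}\Big)^k\bigg\}\lesssim_p\mcR_k\lesssim_p\min\bigg\{1,\sqrt{\frac rN}+\frac{r^j}{N}\bigg\}.
\]
Hence, for fixed $p$ and $k$, $\mcR_k\to0$ if and only if $N/r^{j}\to\infty$.

\smallskip
\noindent (ii) Rates for all sample sizes: if $k\in\{1,2,m\}$, the upper bound in (i) is sharp up to a constant depending on $p$. If $k=m-1$, then
\[
\mcR_k\asymp_p\min\bigg\{1,\sqrt{\frac rN}+\Big(\frac{r^2}{N}\Big)^{\lfloor m/2\rfloor}\bigg\}.
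\]
\noindent (iii) Rate above the threshold: if $k<m$ and $r^j\le N\le r^{j+1/(2k)}$, then
\[
\mcR_k\asymp_p\Big(\frac{r^j}{N}\Big)^{L},\qquad L:=\lfloor m/j\rfloor-m+k(j-1)+1.
\]
\end{theorem}

The proof, given in Section~\ref{sec:explicit}, evaluates the formula in Theorem~\ref{thm:rate} below.

\begin{remark}
The cases $k=1$ and $k=m$ show that the rates in \eqref{eq:tworates}, capped at one, are minimax in the classes to which $\hT_S$ and $\hT_I$ belong. The cap corresponds to the zero estimator. For $p\ge4$, lowering $k$ from $m$ to $m-1$ already raises the sample complexity from $r$ to $r^2$, however large $p$ is. For $p=12$, the sample complexities for $k=1,\ldots,6$ are $r^6,r^3,r^2,r^2,r^2,r$. These lower bounds concern the form \eqref{eq:kwise} and make no claim about running time.
\end{remark}

\subsection{The minimax rate}\label{ssec:rate}

A \emph{partition} $\lambda$ is a finite multiset of positive integers, called its parts, with sum $|\lambda|$. For any sequence $z_1,z_2,\ldots$, we write $z_\lambda:=\prod_{b\in\lambda}z_b$, counting multiplicities. Let $\mcV_k$ be the real span of the monomials $z_\nu$ such that $|\nu|=m$ and $\nu$ has at most $k$ parts. For $\Psi\in\mcV_k$, define coefficients $a_\lambda(\Psi)$ by
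\begin{equation}\label{eq:taylor}
\Psi(1+u_1,\ldots,1+u_m)=\sum_{|\lambda|\le m}a_\lambda(\Psi)\,u_\lambda.
\end{equation}
We say that $\Psi$ is \emph{normalized} if $a_\emptyset(\Psi)=\Psi(1,\ldots,1)=1$.

Each normalized $\Psi\in\mcV_k$ defines a symmetric tensor $\hT_\Psi$ through
\begin{equation}\label{eq:TPsi}
\langle\hT_\Psi,v^{\otimes p}\rangle:=(p-1)!!\,\Psi\big(\widehat\mu_1(v),\ldots,\widehat\mu_m(v)\big),\qquad
\widehat\mu_b(v):=\frac1{N}\sum_{i=1}^N\frac{\langle X_i,v\rangle^{2b}}{(2b-1)!!}.
\end{equation}
This estimator is $k$-wise, since each monomial multiplies at most $k$ sample averages. The choices $\Psi=z_m$ and $\Psi=z_1^m$ give $\hT_S$ and $\hT_I$. Finally, set
\begin{equation}\label{eq:rate}
\eps_b:=\max\bigg\{\sqrt{\frac rN},\frac{r^b}{N}\bigg\},\qquad
\rate_k:=\min_{\substack{\Psi\in\mcV_k\\ \text{normalized}}}\ \max\big\{\eps_\lambda:\ \lambda\ne\emptyset,\ a_\lambda(\Psi)\ne0\big\}.
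\end{equation}
The maximum depends on $\Psi$ only through the set of its nonzero coefficients $a_\lambda(\Psi)$. Which sets occur is a finite problem in linear algebra that involves only $m$ and $k$.

\begin{theorem}\label{thm:rate}
Let $p=2m$, $1\le k\le m$, $2p\le r\le d$, and $N\ge1$. With $\mcR_k$ and $\rate_k$ as in \eqref{eq:risk} and \eqref{eq:rate},
\[
\mcR_k\asymp_p\min\{1,\rate_k\}.
\]
The rate is attained by the zero estimator or by an estimator of the form \eqref{eq:TPsi}.
\end{theorem}

\begin{proof}
\textit{Upper bound.} We use only that $\|\Sigma\|\le1$ and $\Tr(\Sigma)\le r$. The zero estimator has error $\|T\|\lesssim_p1$. Next, fix one normalized polynomial for each possible set of nonzero coefficients, and let $\Psi$ be a minimizer in \eqref{eq:rate} from this finite list. Then $|a_\lambda(\Psi)|\lesssim_p1$.

Let $\delta_b:=\sup_{|v|=1}|\widehat\mu_b(v)-\langle\Sigma v,v\rangle^b|$. Since $\E\widehat\mu_b(v)=\langle\Sigma v,v\rangle^b$, the bounds \eqref{eq:concentration} and \eqref{eq:borell} give $(\E\delta_b^m)^{1/m}\lesssim_p\eps_b$ for $b\le m$. By \eqref{eq:taylor} and homogeneity,
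\[
\Psi(t+u_1,t^2+u_2,\ldots,t^m+u_m)=t^m+\sum_{\lambda\ne\emptyset}a_\lambda(\Psi)\,t^{m-|\lambda|}u_\lambda.
\]
Take $t=\langle\Sigma v,v\rangle\le1$ and $u_b=\widehat\mu_b(v)-t^b$, and recall that $\langle T,v^{\otimes p}\rangle=(p-1)!!\,t^m$. Polarization and H\"older's inequality yield
\[
\E\|\hT_\Psi-T\|\lesssim_p\sum_{\lambda\ne\emptyset}|a_\lambda(\Psi)|\,\E\delta_\lambda\lesssim_p\rate_k.
\]

\noindent\textit{Lower bound.} Apply Proposition~\ref{prop:lower} below, and bound the average over $\Sigma$ by the supremum.
\end{proof}

The lower bound uses the following prior. Let $n:=\lfloor r/p\rfloor$, so that $n\ge2$ and $n\ge r/(2p)$. Let $O_1,\ldots,O_m$ be independent Haar distributed $n\times n$ orthogonal matrices, and set
\begin{equation}\label{eq:prior}
\Sigma:=\bigoplus_{\ell=1}^m\frac13\begin{pmatrix}2I_n&O_\ell\\ O_\ell^\top&2I_n\end{pmatrix}\ \oplus\ 0_{d-pn}.
\end{equation}
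The nonzero eigenvalues of $\Sigma$ are $1$ and $1/3$, so $\|\Sigma\|=1$ and $r_2(\Sigma)=2pn/3\le r$. The next proposition is proved in Section~\ref{sec:lower}.

\begin{proposition}\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:rate}, let $\Sigma$ be drawn as in \eqref{eq:prior}. Every $k$-wise estimator satisfies
\[
\E\|\hT-T\|\gtrsim_p\min\{1,\rate_k\},
\]
where the expectation is over both $\Sigma$ and the sample.
\end{proposition}

\begin{remark}
Negative coefficients can improve the rate. For $p=8$ and $k=3$, the obvious choice $\Psi=z_1^2z_2$ gives the bound $\sqrt{r/N}+r^2/N$ when $N\ge r^2$. The polynomial
\[
\Psi=2z_1^2z_2-z_2^2=z_1^4-(z_2-z_1^2)^2
\]
also belongs to $\mcV_3$, and gives $\sqrt{r/N}+(r^2/N)^2$. By Theorem~\ref{thm:explicit}(ii), no sum of functions of three observations does better.
\end{remark}

\begin{remark}
The same rates hold for the asymmetric tensor $\E X^{(1)}\otimes\cdots\otimes X^{(p)}$ considered in \cite{ACS}, over centered jointly Gaussian blocks of dimension at least $r$ whose marginal covariances have norm at most one and effective rank at most $r$. For the upper bound, the target is a subtensor of the moment tensor of the stacked vector, whose covariance has norm at most $p$ and trace at most $pr$. For the lower bound, place the vectors $x_{\ell,i}$ and $y_{\ell,i}$ of Section~\ref{sec:lower} in blocks $2\ell-1$ and $2\ell$; the proof is unchanged. We do not determine the rate under different effective rank bounds for different blocks.
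\end{remark}

\subsection{Entrywise maximum norm}\label{ssec:max}

In \cite{ACS}, the bounds \eqref{eq:tworates} also hold in entrywise maximum norm, with $r_{\max}$ in place of $r_2$. The analogy does not extend to Theorem~\ref{thm:explicit}: the standard device of clipping gives a $1$-wise estimator that is consistent whenever $N\gg r$. For $\tau>0$, let $\phi_\tau$ project each coordinate of a vector onto $[-\tau,\tau]$.

\begin{proposition}\label{prop:max}
Let $1\le r\le N$, $\|\Sigma\|_{\max}\le1$, and $r_{\max}(\Sigma)\le r$. With $\tau:=\sqrt{2\log(eN/r)}$,
\[
\E\bigg\|\frac1N\sum_{i=1}^N\phi_\tau(X_i)^{\otimes p}-T\bigg\|_{\max}\lesssim_p\sqrt{\frac rN}\,\Big(\log\frac{eN}{r}\Big)^{(p-1)/2}.
\]
\end{proposition}

The proof is in Section~\ref{sec:max}.

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We construct a random tensor $W$ that is orthogonal to every $k$-wise estimator, has constant correlation with $T$, and has nuclear norm of order at most $1+1/\rate_k$. We may assume that $\E\|\hT\|<\infty$, since otherwise there is nothing to prove.

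Split the first $pn$ coordinates of $X_i$ into vectors $x_{1,i},y_{1,i},\ldots,x_{m,i},y_{m,i}\in\R^n$. Given $O_1,\ldots,O_m$, the pairs $(x_{\ell,i},y_{\ell,i})$ are independent, with densities
\begin{equation}\label{eq:density}
(x,y)\mapsto C_n\exp\big(-|x|^2-|y|^2+x^\top O_\ell\,y\big),
\end{equation}
where $C_n$ does not depend on $O_\ell$. Define
\[
Z_\ell:=\frac{O_\ell}{n},\qquad
\Gamma_{\ell,i}:=\frac{x_{\ell,i}y_{\ell,i}^\top-O_\ell\,y_{\ell,i}x_{\ell,i}^\top O_\ell}{n(n-1)},\qquad
\rho_{\ell,i}:=\frac{|x_{\ell,i}||y_{\ell,i}|}{n}.
\]
Since $n\ge2$, and $x_{\ell,i}$ and $y_{\ell,i}$ both have law $\mcN(0,\frac23I_n)$,
\begin{equation}\label{eq:basic}
\|Z_\ell\|_*=1,\qquad\|\Gamma_{\ell,i}\|_*\le\frac{4\rho_{\ell,i}}{n},\qquad
\E[\rho_{\ell,i}^2\mid O_\ell]\le\frac49\Big(1+\frac2n\Big)\le1.
\end{equation}
In all tensor products below, a matrix with label $\ell$ occupies modes $2\ell-1$ and $2\ell$, with its rows on the coordinates of $x_{\ell,i}$ and its columns on those of $y_{\ell,i}$. With this convention, \eqref{eq:prior} gives
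\begin{equation}\label{eq:signal}
\langle T,Z_1\otimes\cdots\otimes Z_m\rangle=\prod_{\ell=1}^m\Big\langle\frac{O_\ell}{3},\frac{O_\ell}{n}\Big\rangle=3^{-m}.
\end{equation}

\medskip
\noindent\textit{Step 1: Integration by parts.}
Let $\mcX$ be the $\sigma$-field generated by the sample. By \eqref{eq:density}, the matrices $O_\ell$ are independent given $\mcX$, and the conditional density of $O_\ell$ with respect to Haar measure is proportional to $\exp\langle O,M_\ell\rangle$, where $M_\ell:=\sum_ix_{\ell,i}y_{\ell,i}^\top$. We claim that
\begin{equation}\label{eq:stein}
\E[Z_\ell\mid\mcX]=\sum_{i=1}^N\E[\Gamma_{\ell,i}\mid\mcX].
\end{equation}
This is an instance of the Schwinger--Dyson equations on the orthogonal group (see e.g.\ \cite{CGM}), and we include the derivation. For antisymmetric $K$, the Haar integral of $e^{tK}O\exp\langle e^{tK}O,M_\ell\rangle$ does not depend on $t$. Differentiating at $t=0$ and multiplying on the left by $K$, we obtain
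\[
\E\big[K^2O_\ell+\langle K,M_\ell O_\ell^\top\rangle KO_\ell\mid\mcX\big]=0.
\]
Now sum over $K=e_ae_b^\top-e_be_a^\top$ with $1\le a<b\le n$, where $e_1,\ldots,e_n$ is the standard basis. Since $\sum_KK^2=-(n-1)I_n$ and $\sum_K\langle K,A\rangle K=A-A^\top$ for every matrix $A$,
\[
(n-1)\,\E[O_\ell\mid\mcX]=\E[M_\ell-O_\ell M_\ell^\top O_\ell\mid\mcX],
\]
which is \eqref{eq:stein}.

\medskip
\noindent\textit{Step 2: Random signs.}
The orthogonal map $(x,y)\mapsto(O_\ell y,O_\ell^\top x)$ preserves the density \eqref{eq:density}. Applied to $(x_{\ell,i},y_{\ell,i})$, it preserves $\rho_{\ell,i}$ and changes the sign of $\Gamma_{\ell,i}$. We may therefore generate the sample as follows. Draw $O_1,\ldots,O_m$, a preliminary sample with the same conditional law, and independent Rademacher signs $\xi_{\ell,i}$. Then apply the map to the pairs with $\xi_{\ell,i}=-1$.

Let $\mcG$ be the $\sigma$-field generated by $O_1,\ldots,O_m$ and the preliminary sample. Then $T$, $Z_\ell$, and $\rho_{\ell,i}$ are $\mcG$-measurable, and $\Gamma_{\ell,i}$ equals $\xi_{\ell,i}$ times a $\mcG$-measurable matrix. By \eqref{eq:kwise}, conditionally on $\mcG$, the estimator $\hT$ is a multilinear polynomial in the signs in which each monomial involves at most $k$ values of the index $i$.

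This has two consequences. For a map $\sigma:[m]\to[N]$, put $\Gamma_\sigma:=\bigotimes_{\ell=1}^m\Gamma_{\ell,\sigma(\ell)}$. Orthogonality of distinct monomials in the signs gives
\begin{equation}\label{eq:orthogonal}
\E[\langle\hT,\Gamma_\sigma\rangle\mid\mcG]=0\qquad\text{if $\sigma$ takes more than $k$ values.}
\end{equation}
Moreover, $\hT-T$ has degree at most $km\le m^2$ in the signs, so \eqref{eq:borell} gives
\begin{equation}\label{eq:L2L1}
\E\big[\|\hT-T\|^2\mid\mcG\big]^{1/2}\lesssim_p\E\big[\|\hT-T\|\mid\mcG\big].
\end{equation}

\medskip
\noindent\textit{Step 3: A combinatorial identity.}
By a \emph{family} we mean a collection $\mcB$ of pairwise disjoint, nonempty subsets of $[m]$. Put $\eps_\mcB:=\prod_{B\in\mcB}\eps_{|B|}$, and let $\chi_\mcB(\sigma)$ be the indicator that $\sigma$ is constant on each $B\in\mcB$. We claim that there are coefficients $|c_\mcB|\lesssim_p1$ such that
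\begin{equation}\label{eq:identity}
\sum_{\mcB\ne\emptyset,\ \eps_\mcB\ge\rate_k}c_\mcB\,\chi_\mcB(\sigma)=1\qquad\text{if $\sigma$ takes at most $k$ values.}
\end{equation}

Let $\mcF$ be the set of nonempty partitions $\lambda$ with $|\lambda|\le m$ and $\eps_\lambda\ge\rate_k$. By the definition of $\rate_k$, no normalized $\Psi\in\mcV_k$ has $a_\lambda(\Psi)=0$ for all $\lambda\in\mcF$. Thus the linear functional $a_\emptyset$ vanishes on the common kernel of the $a_\lambda$, $\lambda\in\mcF$, and so
\[
a_\emptyset=\sum_{\lambda\in\mcF}\gamma_\lambda a_\lambda\qquad\text{on }\mcV_k
\]
for some real numbers $\gamma_\lambda$. Given $p$, there are finitely many possibilities for $(k,\mcF)$, so we may take $|\gamma_\lambda|\lesssim_p1$.

Suppose that $\sigma$ takes at most $k$ values, and let $\nu$ list the sizes of its nonempty level sets. Then $z_\nu\in\mcV_k$. By \eqref{eq:taylor}, $a_\lambda(z_\nu)$ counts the families of level sets of $\sigma$ whose sizes form the partition $\lambda$. Therefore,
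\[
1=\sum_{\lambda\in\mcF}\gamma_\lambda\sum_{\mcA\text{ with sizes }\lambda}\ \chi_\mcA(\sigma)\prod_{A\in\mcA}\ \prod_{\ell\in A,\ \ell'\notin A}\big(1-\ind\{\sigma(\ell)=\sigma(\ell')\}\big).
\]
Expanding the products turns each summand into a signed sum of indicators $\chi_\mcB(\sigma)$, where $\mcB$ is obtained from $\mcA$ by merging some of its sets and adjoining further elements to them. Neither operation decreases $\eps_\mcA$, because
\[
\eps_b\le\eps_{b+1}\qquad\text{and}\qquad\eps_b\,\eps_{b'}\le\eps_{b+b'}.
\]
The second inequality follows from the first if either factor is at most one. Otherwise the factors equal $r^b/N$ and $r^{b'}/N$, and their product is at most $r^{b+b'}/N$. Hence $\eps_\mcB\ge\eps_\mcA\ge\rate_k$, which proves \eqref{eq:identity}.

\medskip
\noindent\textit{Step 4: The certificate.}
For a nonempty set $B\subset[m]$ and a family $\mcB$, define
\[
S_B:=\sum_{i=1}^N\bigotimes_{\ell\in B}\Gamma_{\ell,i},\qquad
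W_\mcB:=\bigotimes_{B\in\mcB}S_B\otimes\bigotimes_{\ell\notin\bigcup\mcB}Z_\ell,\qquad
W:=W_\emptyset-\sum_\mcB c_\mcB W_\mcB,
\]
where the last sum runs over the families in \eqref{eq:identity}. After expanding the sums $S_B$, each term of $W_\mcB$ has one factor for each label $\ell$, and this factor depends only on the sample and on $O_\ell$. The factors are independent given $\mcX$, so \eqref{eq:stein} implies
\[
\E[W_\mcB\mid\mcX]=\sum_{\sigma:[m]\to[N]}\chi_\mcB(\sigma)\,\E[\Gamma_\sigma\mid\mcX].
\]
This also holds for the empty family, with $\chi_\emptyset=1$. By \eqref{eq:identity}, it follows that $\E[W\mid\mcX]=\E[V\mid\mcX]$, where $V$ is a deterministic linear combination of the tensors $\Gamma_\sigma$ for which $\sigma$ takes more than $k$ values.

Consider the event
\[
\Omega:=\bigg\{\frac1N\sum_{i=1}^N\prod_{\ell\in B}\rho_{\ell,i}^2\le2^{m+1}\ \text{ for every nonempty }B\subset[m]\bigg\}.
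\]
It belongs to both $\mcX$ and $\mcG$, and $\Prob(\Omega)\ge1/2$ by \eqref{eq:basic}, independence across labels, and Markov's inequality. All the $\Gamma_{\ell,i}$ are bounded on $\Omega$, so the expectations below are finite. Conditioning first on $\mcX$ and then on $\mcG$, and using \eqref{eq:orthogonal},
\[
\E\big[\ind_\Omega\langle\hT,W\rangle\big]=\E\big[\ind_\Omega\langle\hT,V\rangle\big]=0.
\]
On the other hand, $\E[W_\mcB\mid\mcG]=0$ for $\mcB\ne\emptyset$, since every term contains a nonempty product of distinct signs. Together with \eqref{eq:signal}, this gives
\begin{equation}\label{eq:correlation}
\E\big[\ind_\Omega\langle T-\hT,W\rangle\big]=3^{-m}\,\Prob(\Omega)\ge\tfrac12\,3^{-m}.
\end{equation}

\medskip
\noindent\textit{Step 5: The nuclear norm of the certificate.}
Let $|B|=b$. On $\Omega$, the triangle inequality, \eqref{eq:basic}, and the Cauchy--Schwarz inequality give
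\[
\|S_B\|_*\le\Big(\frac4n\Big)^b\sum_{i=1}^N\prod_{\ell\in B}\rho_{\ell,i}\lesssim_p\frac{N}{n^b}.
\]
The summands of $S_B$ are independent and centered given $\mcG$. Hence, by \eqref{eq:nuclear}, on $\Omega$ we also have
\[
\E\big[\|S_B\|_*^2\mid\mcG\big]\le n^{2b-1}\,\E\big[\|S_B\|_F^2\mid\mcG\big]
\le n^{2b-1}\Big(\frac4n\Big)^{2b}\sum_{i=1}^N\prod_{\ell\in B}\rho_{\ell,i}^2\lesssim_p\frac Nn.
\]
Since $n\asymp_pr$, the smaller of the two bounds gives $\E[\|S_B\|_*^2\mid\mcG]^{1/2}\lesssim_p1/\eps_b$ on $\Omega$. For disjoint sets $B$, the tensors $S_B$ are independent given $\mcG$. Using $\|Z_\ell\|_*=1$, we obtain
\begin{equation}\label{eq:Wnorm}
\E\big[\|W\|_*^2\mid\mcG\big]^{1/2}\lesssim_p1+\sum_\mcB\frac{|c_\mcB|}{\eps_\mcB}\lesssim_p1+\frac1{\rate_k}\qquad\text{on }\Omega.
\end{equation}
Finally, combine \eqref{eq:correlation}, the conditional Cauchy--Schwarz inequality, \eqref{eq:L2L1}, and \eqref{eq:Wnorm}:
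\[
\tfrac12\,3^{-m}\le\E\Big[\ind_\Omega\,\E\big[\|\hT-T\|^2\mid\mcG\big]^{1/2}\,\E\big[\|W\|_*^2\mid\mcG\big]^{1/2}\Big]
\lesssim_p\Big(1+\frac1{\rate_k}\Big)\E\|\hT-T\|.
\]
Rearranging proves the proposition.
\end{proof}

\section{Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
By Theorem~\ref{thm:rate}, it suffices to estimate $\rate_k$. Put
\[
s:=m-k(j-1),\qquad J:=\lfloor m/j\rfloor,\qquad L=J-s+1.
\]
The definition of $j$ gives $1\le s\le k$ and $sj\le m\le kj$. Hence $s\le J\le k$ and $1\le L\le J$.

\medskip
\noindent\textit{Lower bounds on $\rate_k$.}
Let $\Psi\in\mcV_k$ be normalized. The identity $\sum_bb\,a_{(b)}=m\,a_\emptyset$ holds on each monomial in $\mcV_k$. Thus $a_{(b)}(\Psi)\ne0$ for some $b$, and
\begin{equation}\label{eq:E1}
\rate_k\ge\eps_1.
\end{equation}

We next find a nonempty $\lambda$ with $a_\lambda(\Psi)\ne0$ and with all parts at least $j$, which either has a part larger than $j$ or has at most $L$ parts. Consider
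\[
G(u_j,\ldots,u_m):=\Psi(1,\ldots,1,1+u_j,\ldots,1+u_m).
\]
Its coefficients are the $a_\lambda(\Psi)$ for which all parts of $\lambda$ are at least $j$. If $G$ depends on some $u_b$ with $b>j$, we are done. Otherwise, we may set those variables equal to $-1$ and write
\[
G=G(u_j)=\Psi(1,\ldots,1,1+u_j,0,\ldots,0).
\]
A partition of $m$ into at most $k$ parts, none larger than $j$, has between $s$ and $J$ parts equal to $j$. Therefore $G$ has degree at most $J$ and is divisible by $(1+u_j)^s$. Since $G(0)=1$ and $G(-1)=0$, the derivative $G'$ is nonzero. If the coefficients of $u_j,\ldots,u_j^L$ all vanished, then $G'$ would be divisible by $u_j^L(1+u_j)^{s-1}$, which has degree $J$. This is impossible, so the required $\lambda$ exists.

Any such $\lambda$ has at most $J$ parts. Since $\eps_j\ge1$ when $N\le r^j$ and $\eps_j\le1$ when $N\ge r^j$, we conclude that
\begin{equation}\label{eq:E2}
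\rate_k\ge1\quad\text{if }N\le r^j,\qquad
\rate_k\ge\min\big\{\eps_j^L,\ \eps_{j+1}\eps_j^{J-1}\big\}\ge\eps_j^J\quad\text{if }N\ge r^j.
\end{equation}

\medskip
\noindent\textit{Upper bounds on $\rate_k$.}
By \eqref{eq:E2}, all assertions of the theorem hold when $N\le r^j$. We assume from now on that $N\ge r^j$, so that $\eps_1\le\cdots\le\eps_j\le1$. If $k=m$, then $j=1$, and the choice $\Psi=z_1^m$ together with \eqref{eq:E1} gives $\rate_m=\eps_1$.

Let $k<m$, so that $j\ge2$. For each integer $t\in[s,J]$ we have $0\le m-tj\le(k-t)(j-1)$. Hence there is a partition $\nu(t)$ of $m$ into at most $k$ parts, of which exactly $t$ equal $j$ and the others are smaller. Define
\[
\Psi:=\sum_{t=s}^Jw_t\,z_{\nu(t)},\qquad w_t:=\prod_{\substack{s\le t'\le J\\ t'\ne t}}\frac{t'}{t'-t}.
\]
By Lagrange interpolation, $\sum_tw_tP(t)=P(0)$ for every polynomial $P$ of degree less than $L$. Thus $\Psi$ is normalized, and the coefficient of $u_j^h$ in \eqref{eq:taylor} is $\sum_tw_t\binom th=0$ for $1\le h<L$. Every nonempty $\lambda$ with $a_\lambda(\Psi)\ne0$ has all parts at most $j$, and it either has a part smaller than $j$ or has at least $L$ parts. It follows that
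\begin{equation}\label{eq:E3}
\rate_k\le\max\{\eps_{j-1},\eps_j^L\}\le\eps_j.
\end{equation}

\medskip
\noindent\textit{(i)} We have shown that $\eps_j^k\le\eps_j^J\le\rate_k\le\eps_j$, which gives both bounds.

\smallskip
\noindent\textit{(ii)} The case $k=m$ was settled above. For $k=1$, the only normalized polynomial is $z_m$, so $\rate_1=\eps_m$. For $k=2$, a partition of $m$ into at most two parts has either one part larger than $m/2$ or two parts equal to $m/2$. Hence
\[
a_\emptyset=\sum_{b>m/2}a_{(b)}+\tfrac12\,a_{(m/2)}\qquad\text{on }\mcV_2,
\]
where the last term is absent for odd $m$. Every normalized $\Psi$ therefore has $a_{(b)}(\Psi)\ne0$ for some $b\ge j$, so $\rate_2=\eps_j$. For $k=m-1$, we have $j=2$, $s=1$, and $L=J=\lfloor m/2\rfloor$. Then \eqref{eq:E1}, \eqref{eq:E2}, and \eqref{eq:E3} give
\[
\rate_k=\max\{\eps_1,\eps_2^L\}=\max\big\{\sqrt{r/N},\,(r^2/N)^L\big\}.
\]

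\noindent\textit{(iii)} In the stated range, $\eps_{j-1}\le r^{-1/2}$ and $\eps_j=r^j/N\ge r^{-1/(2k)}$. Since $L\le J\le k$, we have $\eps_j^L\ge\eps_{j-1}$ and $\eps_{j+1}\eps_j^{J-1}=r\eps_j^J\ge1$. By \eqref{eq:E2} and \eqref{eq:E3}, $\rate_k=\eps_j^L$.
\end{proof}

\section{Proof of Proposition \ref{prop:max}}\label{sec:max}

\begin{proof}[Proof of Proposition \ref{prop:max}]
Let $v=(v_1,\ldots,v_p)$ range over $p$-tuples of signed standard basis vectors of $\R^d$, and put $f_v(x):=\prod_{a=1}^p\phi_\tau(\langle x,v_a\rangle)$.

\smallskip
\noindent\textit{Bias.} Clipping preserves the sign of a product and does not increase its absolute value. Each $\langle X,v_a\rangle$ has variance at most one, so the Cauchy--Schwarz inequality gives
\[
\big|\E f_v(X)-\langle T,v_1\otimes\cdots\otimes v_p\rangle\big|
\le\E\bigg[\prod_{a=1}^p|\langle X,v_a\rangle|\,\ind\Big\{\max_a|\langle X,v_a\rangle|>\tau\Big\}\bigg]
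\lesssim_pe^{-\tau^2/4}\le\sqrt{\frac rN}.
\]

\noindent\textit{Fluctuations.} Since $\phi_\tau$ is $1$-Lipschitz and bounded by $\tau$,
\[
|f_v(x)-f_{v'}(x)|^2\le p\,\tau^{2p-2}\sum_{a=1}^p\langle x,v_a-v_a'\rangle^2.
\]
Let $g_i$ and $g_{a,i}$ be standard Gaussian variables, independent of each other and of the sample. The class $\{f_v\}$ is symmetric. Gaussian symmetrization, followed by the Sudakov--Fernique inequality conditionally on the sample (see \cite[Chapters 6 and 7]{Ver}), yields
\begin{align*}
\E\max_v\bigg|\frac1N\sum_{i=1}^Nf_v(X_i)-\E f_v(X)\bigg|
&\lesssim\frac1N\,\E\max_v\sum_{i=1}^Ng_if_v(X_i)\\
&\lesssim_p\frac{\tau^{p-1}}N\sum_{a=1}^p\E\bigg\|\sum_{i=1}^Ng_{a,i}X_i\bigg\|_\infty
\le p\,\tau^{p-1}\sqrt{\frac rN}.
\end{align*}
The last step uses that, given the $g_{a,i}$, the sum $\sum_ig_{a,i}X_i$ has the law of $(\sum_ig_{a,i}^2)^{1/2}X$, and that $\E\|X\|_\infty\le\sqrt r$. Adding the two bounds proves the proposition.
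\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AV} P.~Abdalla and R.~Vershynin. On the dimension-free concentration of simple tensors via matrix deviation. arXiv:2506.09333, 2025.

\bibitem{ACS} O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso. On the estimation of Gaussian moment tensors. arXiv:2507.06166, 2025.

\bibitem{ACS0} O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

\bibitem{Bha} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8:1--14, 1946.

\bibitem{Bor} C.~Borell. On polynomial chaos and integrability. \emph{Probability and Mathematical Statistics}, 3:191--203, 1984.

\bibitem{BBHLS} M.~Brennan, G.~Bresler, S.~B. Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{Conference on Learning Theory}, 2021.

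\bibitem{CS} J.~Chen and D.~Sanz-Alonso. Sharp concentration of simple random tensors II: Asymmetry. arXiv:2505.24144, 2025.

\bibitem{CSF} J.~Chen and D.~Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084, 2026.

\bibitem{CGM} B.~Collins, A.~Guionnet, and E.~Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. \emph{Advances in Mathematics}, 222:172--215, 2009.

\bibitem{dlPG} V.~H. de la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{Hal} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17:34--43, 1946.

\bibitem{Hoe} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

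\bibitem{Iss} L.~Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika}, 12:134--139, 1918.

\bibitem{KL} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23:110--133, 2017.

\bibitem{Kun} D.~Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. \emph{Annals of Statistics}, 53, 2025.

\bibitem{Men} S.~Mendelson. Approximating $L_p$ unit balls via random sampling. \emph{Advances in Mathematics}, 386:107829, 2021.

\bibitem{ORT} R.~I. Oliveira, Z.~F. Rico, and P.~Thompson. Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675, 2026.

\bibitem{SW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50:1833--1858, 2022.

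\bibitem{SoW} Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In \emph{ACM Symposium on Theory of Computing}, 2025.

\bibitem{THZ} R.~Tang, Y.~Han, and A.~R. Zhang. Statistical and computational limits for cumulant tensor inference: A regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029, 2026.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
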